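# Short Knowledge Rules Are Nearly Bayes Optimal against Diverse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The knowledge enhanced pipeline KEMLP combines $n$ binary models through weighted logic rules, each with a single premise. Its analysis takes the models to be independent given the label and a hidden regime (benign or adversarial), and supposes that the pipeline can express the Bayes classifier. We ask how many premises the rules need for this to be true. One premise can lose a factor exponential in $n$, and no bounded number gives exact optimality. Our main result is that a bounded number nevertheless gives error at most $1+\eta$ times the Bayes error, however many models there are and however small that error is. With $K$ regimes and all rates and priors in $[\delta,1-\delta]$, the necessary and sufficient number of premises is
$$\big(K+\log(1/\eta)+\log\log(1/\delta)\big)^{\Theta(1)}.$$
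If the error only has to vanish whenever the Bayes error does, the number is exactly $2K-1$.

## 1 Introduction

Gürel et al. (2021) proposed to protect a classifier with auxiliary models, tied to the prediction by rules such as *"if the border is an octagon, the sign is a stop sign."* Their pipeline, KEMLP, has one weight per rule and is not told whether its input has been attacked.

This missing information matters. Suppose that fog disables the border detectors, while stickers disable the text detectors. A silent border detector then means little when the text detectors fire, and more when they do not. One weight per detector cannot express this. Rules that mention several detectors can, and the factor graph of KEMLP accommodates them without other changes.

We therefore ask two questions: (1) *How many premises are needed for the error to vanish whenever the models carry enough information?* (2) *How many are needed to compete with the best possible aggregator?*

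Known results suggest that the second number grows with $n$. Rules with $d$ premises compute polynomial threshold functions of degree $d$. With two regimes, the Bayes classifier can be the OR of two majority votes, which needs degree $\Omega(\log n)$ (Sherstov, 2013a). Approximation to a fixed additive error does not help, because the Bayes error is typically exponentially small.

We show that the degree can still be independent of $n$. The approximation has to be precise only near the distributions that dominate the Bayes error. Elsewhere, its inaccuracy is offset by an exponential decay in probability.

**Technical Contributions.**

- We prove that $2K-1$ premises are necessary and sufficient for convergence. In the two-regime setting of KEMLP, this is three (Theorem 1).
- We construct a pipeline within a factor $1+\eta$ of the Bayes error whose rule length does not depend on $n$ (Theorem 2).
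- We prove that its dependence on $K$, $\eta$ and $\delta$ is optimal up to a polynomial (Theorem 3 and Corollary 1).

## 2 Related Work

**Knowledge enhanced pipelines** were analyzed by Gürel et al. (2021), who give sufficient conditions for convergence and for improving on the main model. Their Lemma 1 assumes weights that reproduce the true posterior. Related systems certify robustness (Yang et al., 2022) or conformal coverage (Kang et al., 2024) for given rules. We study how long the rules must be.

**Aggregation of experts** by weighted majority is optimal under independence given the label alone (Nitzan and Paroush, 1982). Balasubramanian et al. (2026) show that predictors assuming such independence can remain suboptimal under latent factors, and derive quadratic Bayes rules for Ising models. Varando et al. (2015) obtain exact polynomial representations of fully observed Bayesian network classifiers. With a hidden regime, exact representations of bounded degree need not exist.

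**Polynomial threshold functions** for combinations of halfspaces were built by Beigel et al. (1995) from the rational approximants of Newman (1964). Their degree grows with the range of the scores, and hence with $n$. Sherstov (2013a,b) proved lower bounds, on which ours build. Under product distributions, additive error $\epsilon$ is attainable with degree polynomial in $1/\epsilon$ (Klivans et al., 2004; Blais et al., 2010). Our goal would require $\epsilon$ to be below the Bayes error. We know of no earlier dimension-free guarantee for relative error.

**Mixtures of product distributions** also exhibit the number $2K-1$ in their identifiability theory (Teicher, 1963; Tahmasebi et al., 2018). The lower bound in Theorem 1 uses the root counting familiar from that subject. Other borrowed tools are credited where they are used.

## 3 Knowledge Enhanced Pipelines with $d$ Premises

**Models.** Let $y\in\{0,1\}$ be the label and $z\in\{1,\dots,K\}$ a hidden regime, such as the type of attack. The outputs of all models, main and auxiliary, form a vector $s\in\{0,1\}^n$. Gürel et al. take $K=2$.

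**Knowledge Integration.** For a set $I$ of at most $d$ models, we allow the permissive and preventative rules
$$\bigwedge_{k\in I}s_k\implies o\qquad\text{and}\qquad o\implies\bigvee_{k\in I}s_k,$$
where $o$ is the output variable. Each rule has a real weight. The probability of $o$ is proportional to the exponential of a bias plus the total weight of the satisfied rules. KEMLP is the case $d=1$.

**Inference.** With weight $w$, these rules contribute $w\prod_{k\in I}s_k$ and $-w\prod_{k\in I}(1-s_k)$ to the log-odds of $o=1$. The log-odds is therefore an arbitrary polynomial $F(s)$ of degree at most $d$. The pipeline predicts $1$ exactly when $F(s)>0$.

## 4 Theoretical Analysis

*How does the length of the rules limit the accuracy of the pipeline?* This section states the results. Complete proofs are in Appendix A.

**Modeling Assumptions.** An *instance* is a law of $(y,z,s)$ under which the $s_k$ are independent given $(y,z)$. Each *component* $i=(y,z)$ has a prior $\pi_i$ and a product law $P_i$ with rates $p_{i,k}=P_i[s_k=1]$. The instance is *$\delta$-bounded* if all priors and rates lie in $[\delta,1-\delta]$.

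We write $a$ for components with label $1$ and $b$ for components with label $0$. The functions $L_i(s)=\log(\pi_iP_i(s))$ are affine, and the joint masses of the two labels are
$$\mu_1=\sum_a e^{L_a},\qquad \mu_0=\sum_b e^{L_b}.$$

**Weighted Robust Error.** Let $\mathcal E_d$ be the least error probability of a pipeline with $d$ premises. Thus $1-\mathcal E_d$ is its best weighted robust accuracy in the sense of Gürel et al. The Bayes error is $\mathcal E^*=\sum_s\min(\mu_0(s),\mu_1(s))$.

### 4.1 $\mathcal E_1$: The Error of KEMLP

Take two groups of $m$ detectors, with $m$ odd, two regimes and uniform priors. If $y=1$, the detectors in group $z$ fire with probability $3/4$. In every other case a detector fires with probability $1/4$.

**Proposition 1.** *For large $m$, this instance has $\mathcal E^*\le e^{-0.14m}$ and $\mathcal E_1\ge e^{-0.09m}$. Moreover, $\mathcal E_d=\mathcal E^*$ requires $d=\Omega(\log m)$.*

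**Discussion.** Weights that reproduce the posterior need not exist, and the best weights can have the wrong error exponent. For rules of bounded length, approximate optimality is the most one can ask.

### 4.2 Convergence of $\mathcal E_d$

**Theorem 1 (Threshold for convergence).** *Let $K\ge2$.*

1. *Every $\delta$-bounded instance satisfies $\mathcal E_{2K-1}\le 2\,(2\mathcal E^*/\delta)^{\delta/(4K^4)}$.*
2. *There are $1/(3K)$-bounded instances with $\mathcal E^*\to0$ as $n\to\infty$, but $\mathcal E_{2K-2}\ge e^{-O(K)}$ for all $n$. In each regime of these instances, every model is more likely to fire under $y=1$ than under $y=0$.*

*Proof Sketch.* One weighted vote separates the means of all components with opposite labels, and it needs at most $2K-1$ thresholds. Conversely, labels that alternate along a line force $2K-1$ roots.

**Discussion.** With two regimes, three premises suffice for convergence. Two may fail even when every model is informative in both regimes.

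### 4.3 Comparing $\mathcal E_d$ and $\mathcal E^*$

Put $B=2\log(1/\delta)$ and $J=K^2$. For each of the $J$ pairs $c=(a,b)$, let $\theta_c\in[0,1]$ minimize the Chernoff (1952) function
$$\psi_c(\theta)=\log\sum_s P_a(s)^\theta P_b(s)^{1-\theta},$$
with $\theta_c=1/2$ if $P_a=P_b$. Define
$$\ell_c=L_a-L_b,\qquad h_c=\theta_cL_a+(1-\theta_c)L_b,\qquad G=\max_c h_c .$$
The key lemma bounds $G-h_c$ by a low-degree function with a controlled exponential moment.

**Lemma 1.** *Let $\kappa=1/(312BJ)$. For each pair $c$ of a $\delta$-bounded instance, there is a rational function $\tau_c$ of degree $O(J)$ such that $\tau_c\ge\max(1,G-h_c)$ on $\{0,1\}^n$ and, for all $u\ge B$,*
$$\sum_{s:\,|\ell_c(s)|\le u}e^{h_c(s)+\kappa\tau_c(s)}\le 384\,u\,e^{32B}\,\mathcal E^* .$$

From now on, let
$$N=K+\log(1/\eta)+\log\log(1/\delta).$$

**Theorem 2 (Short rules are nearly optimal).** *There is an absolute constant $C$ with the following property. Let $K\ge2$, $0<\delta\le1/4$ and $0<\eta\le1$. Every $\delta$-bounded instance with at most $K$ regimes, and any number of models, satisfies*
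$$\mathcal E_d\le(1+\eta)\,\mathcal E^*\qquad\text{for all }d\ge N^C .$$

*Proof Sketch.* We average the pairwise votes $\ell_c$ with rational weights that favor the pairs with large $h_c$. The average has the Bayes sign unless the margin is bounded or is a tiny fraction of $\tau_c$ for the maximizing pair. Lemma 1 shows that the latter points cost only a small fraction of $\mathcal E^*$. A bounded correction term handles the bounded margins.

**Discussion.** For fixed $K$ and $\delta$, one fixed rule length attains the Bayes error exponent, its polynomial prefactor, and its leading constant to within one percent. The construction is explicit. Although its expansion can contain $O(n^d)$ rules, it depends on $s$ only through $O(K^4)$ weighted votes. For fixed $K,\delta,\eta$, it can therefore be evaluated with $O(n)$ arithmetic operations.

### 4.4 Necessity of the Dependence on $\delta$ and $\eta$

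**Theorem 3 (Lower bounds).** *There is an absolute constant $C$ such that, for every $d\ge2$, the following two-regime instances exist with $n\le d^C$.*

1. *For each $\Gamma\ge2$, a $\delta$-bounded instance with uniform priors, $\log(1/\delta)\le2^{d^C}\log\Gamma$, and $\mathcal E_d>\Gamma\mathcal E^*$.*
2. *A $1/6$-bounded instance with $\mathcal E_d>(1+2^{-d^C})\,\mathcal E^*$.*

*Proof Sketch.* For part 1, secret sharing yields two disjoint unions of two halfspaces that no polynomial of degree $d$ separates. For part 2, the Bayes boundary follows an exponential curve, which an algebraic curve cannot track closely.

**Corollary 1.** *Let $K\ge2$, $0<\delta\le1/(3K)$ and $0<\eta\le1$. Let $d^*$ be the least $d$ such that $\mathcal E_d\le(1+\eta)\mathcal E^*$ for all $\delta$-bounded instances with at most $K$ regimes. Then $N^{1/C}\le d^*\le N^C$ for an absolute constant $C$.*

**Discussion.** Many models do not force long rules. Extremely reliable models can: without a bound on the rates, no fixed rule length guarantees any finite ratio to the Bayes error.

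## 5 Discussions and Future Work

We determined the rule length exactly for convergence, and up to a polynomial for near-optimality. The exponent in Corollary 1 remains open. Our results concern what the pipeline can express. The weights are computed from the true rates, and the attacks are fixed distributions, as in the analysis of KEMLP. Estimating the weights from data and handling attacks that adapt to the pipeline are left for future work.

## A Proofs

### A.1 Preliminaries

The error of a classifier exceeds $\mathcal E^*$ by the sum of $|\mu_1(s)-\mu_0(s)|$ over the points where it predicts the less likely label.

A *rational function of degree $D$* is a ratio of polynomials of degree at most $D$ whose denominator does not vanish on the cube. Degrees at most add under arithmetic operations. They at most multiply under composition with a univariate rational function without real poles. Since $p/q$ and $pq$ have the same sign, thresholding a rational function of degree $D$ takes at most $2D$ premises.

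We use the following known facts.

**(F1)** (Berry–Esseen.) Consider a sum of independent variables, each within $B$ of its mean, with total variance $\sigma^2>0$. The probability of any interval differs by at most $2B/\sigma$ from its probability under the Gaussian law with the same mean and variance.

**(F2)** (O'Donnell, 2014, §10.1.) Under a product law with rates in $[1/3,2/3]$, a nonconstant function of degree at most $d$ exceeds its mean with probability at least $e^{-O(d)}$.

**(F3)** The *threshold degree* of a Boolean function is the least degree of a polynomial that represents it in sign. The AND of two majorities on disjoint sets of $m$ bits has threshold degree $\Omega(\log m)$ (Sherstov, 2013a). Some AND of two halfspaces on $m$ bits has threshold degree $\Omega(m)$ (Sherstov, 2013b, Theorem 1). By negation, the same holds for OR.

**(F4)** (Sherstov, 2013b, Theorem 4.3.) For every $k\ge1$ there are $m'=O(k)$ and integers $w_1,\dots,w_{m'}\in[0,2^{k+1})$ with the following property. The sets $\{x\in\{0,1\}^{m'}:\langle w,x\rangle\equiv i \bmod 2^{k+1}\}$, for $i\in\mathbb Z$, carry probability laws $\nu_i$ that all have the same moments up to degree $k$.

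**(F5)** (Minsky and Papert, 1969.) For a uniform vector in $\{0,1\}^H$ of Hamming weight $w$, a product of $j$ distinct bits has mean $\binom wj/\binom Hj$. This is a polynomial of degree $j$ in $w$.

### A.2 Proof of Proposition 1

Let $u_z$ be the number of firing detectors in group $z$ minus the number of silent ones. Then $\mu_1/\mu_0=(3^{u_1}+3^{u_2})/2$. The $u_z$ are odd, so the unique Bayes classifier is the OR of the two majorities, and (F3) gives the last claim. Using $\min(p,q)\le\sqrt{pq}$ on each component with label $1$ gives $\mathcal E^*\le(\sqrt3/2)^m\le e^{-0.14m}$.

Let $S,S'$ be independent, with product laws whose rates on the two groups are $(5/8,1/8)$ and $(1/8,5/8)$. Swap each coordinate between them independently with probability $1/2$. The resulting vectors $T,T'$ each have the product law with rate $3/8$.

For affine $F$ we have $F(S)+F(S')=F(T)+F(T')$. Hence one of the events
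$$F(S)\le0,\qquad F(S')\le0,\qquad F(T)>0,\qquad F(T')>0$$
has probability at least $1/4$. The laws of $S$ and $S'$ have Kullback–Leibler divergence below $0.087m$ from $P_{(1,1)}$ and $P_{(1,2)}$, respectively. The law of $T$ and $T'$ has divergence below $0.077m$ from $P_{(0,1)}$. The corresponding log-likelihood ratios have variance $O(m)$. Chebyshev's inequality and a change of measure give $\mathcal E_1\ge e^{-0.087m-O(\sqrt m)}$. ∎

### A.3 Proof of Theorem 1

**Part 1.** Let $\Delta=\min_{a,b}\|p_a-p_b\|_2$. The Bretagnolle–Huber inequality $\sum\min(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$, with the coordinatewise bound $\mathrm{KL}\le\chi^2$, gives
$$\mathcal E^*\ge\tfrac\delta2\,e^{-2\Delta^2/\delta}.$$
It therefore suffices to show $\mathcal E_{2K-1}\le2e^{-\Delta^2/(2K^4)}$, and we may assume $\Delta>0$.

Let $e_c$ be the unit vector along $p_a-p_b$. Following Bang (1951), choose signs that maximize the norm of $v=\sum_c\pm e_c$. Flipping one sign cannot increase the norm, so $|\langle v,e_c\rangle|\ge1$ for all $c$. Also $\|v\|\le K^2$. Thus the means of $X=\langle v,s\rangle/\|v\|$ under components with opposite labels differ by at least $\Delta/K^2$.

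Predict the label of the mean nearest to $X$. This rule changes value at most $2K-1$ times along the line, so a polynomial in $X$ of degree at most $2K-1$ represents it. It errs only if $X$ deviates from its true mean by at least $\Delta/(2K^2)$. Hoeffding's inequality gives the required bound.

**Part 2.** Use uniform priors. In component $(y,z)$, give every model the rate $\frac13+\frac{2z-1+y}{6K}$. The rates are distinct, so $\mathcal E^*\to0$.

Let $F$ have degree at most $2K-2$. We may assume it is nonconstant, since a constant has error $1/2$. Its mean under the common rate $p$ is a polynomial in $p$ of degree at most $2K-2$, which cannot strictly alternate in sign at $2K$ points. Hence $F$ has mean at most $0$ under some component with label $1$, or at least $0$ under some component with label $0$. By (F2), applied to $-F$ or $F$, the error is at least $e^{-O(K)}/(2K)$. ∎

### A.4 Proof of Lemma 1

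Write $e^{h_c}=Z_cQ_c$, where $Q_c$ is a probability law. It is a product law whose logits are convex combinations of those of $P_a$ and $P_b$, so its rates lie in $[\delta,1-\delta]$. The coefficients $w_k$ of the variables in $\ell_c$ satisfy $|w_k|\le B$, and $B>1$. Put
$$\sigma_c^2=\operatorname{Var}_{Q_c}\ell_c,\qquad Z=\max_cZ_c,\qquad\theta_0=1/(3B).$$

**Lemma 2.** *Every pair satisfies $\theta_0\le\theta_c\le1-\theta_0$ and $Z/(B+\sigma_c)\le8e^{32B}\mathcal E^*$.*

*Proof.* Let $q_k$ be the rates of the law proportional to $P_a^\theta P_b^{1-\theta}$. Then
$$\psi_c''=\sum_kw_k^2q_k(1-q_k),\qquad|\psi_c'''|\le B\psi_c'',\qquad\psi_c(0)=\psi_c(1)=0 .$$
For the first claim, assume $P_a\ne P_b$. Then $\theta_c$ is interior and $\psi_c'(\theta_c)=0$. On $[0,1/B]$, the function $\psi_c''$ lies in $[v,ev]$ for some $v>0$. If $\theta_c<1/(3B)$, Taylor's formula gives
$$\psi_c(0)-\psi_c(\theta_c)\le\frac{ev}{18B^2}<\frac{4v}{18B^2}\le\psi_c(1/B)-\psi_c(\theta_c).$$
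So $\psi_c(1/B)>0$, contradicting convexity. The other endpoint is symmetric.

Next, $\psi_c''$ lies between $e^{-B}\sigma_c^2$ and $e^B\sigma_c^2$ on $[0,1]$. Expanding from $\theta_c$ to the farther and the nearer endpoint gives
$$e^{-B}\sigma_c^2/8\le-\psi_c(\theta_c)\le e^B\sigma_c^2/8 .$$
Also $\log Z_c-\psi_c(\theta_c)\in[-B,0]$. Let $c_0$ attain $Z$. It follows that $e^{-B}\sigma_{c_0}^2\le e^B\sigma_c^2+8B$, and therefore
$$B+\sigma_{c_0}\le4e^B(B+\sigma_c).\tag{1}$$

Under $Q_{c_0}$, the mean of $\ell_{c_0}$ is a log-ratio of priors, of absolute value at most $B$. With probability at least $1/(2(B+\sigma_{c_0}))$, the variable $\ell_{c_0}$ is within $30B$ of this mean. For $\sigma_{c_0}\le15B$ this follows from Chebyshev's inequality. Otherwise it follows from (F1), because the standard normal density exceeds $1/20$ on $[-2,2]$.

Since $\min(L_a,L_b)\ge h_c-|\ell_c|$ for every pair, we obtain
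$$\mathcal E^*\ge\frac{Ze^{-31B}}{2(B+\sigma_{c_0})}.$$
Combine this with (1). ∎

**Lemma 3.** *Let $P,Q$ be product laws on a cube, and write $t=\log(Q/P)=\sum_kt_k$ with $t_k=\log(Q_k/P_k)$. Suppose $|t_k|\le B$, where $B\ge1$. There is a rational function $\tau$ of degree $2$ with $\tau\ge\max(t,0)$ and $\mathbb E_P\,e^{\tau/(156B)}\le2$.*

*Proof.* All expectations are under $P$. Let $D=-\mathbb Et$ and $V=\sum_kt_k^2$. Since $\mathbb Ee^{t_k}=1$ and $e^x-1-x\ge x^2/(2+|x|)$, we have $\mathbb EV\le3BD$. Define
$$A=1+D+\frac{V-\mathbb EV}{6B}\ \ge\ 1+\frac D2+\frac V{6B},\qquad\tau=\frac{(t+A)^2}{4A}.$$
The function $A$ is a sum of functions of single bits, so it is affine on the cube. Clearly $\tau\ge0$, and $\tau-t=(t-A)^2/(4A)\ge0$.

Put $v_k=t_k+t_k^2/(6B)$, $X_k=v_k-\mathbb Ev_k$ and $X=\sum_kX_k$. Then $t+A=1+X$. As $|v_k|\le\frac76|t_k|$,
$$\sum_k(X_k^2+\mathbb EX_k^2)\le\tfrac{49}{36}(2V+3\mathbb EV)\le3V+13BD\le S:=26BA .$$

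We now use the self-normalization arguments of Bercu and Touati (2008) and de la Peña et al. (2004). The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives
$$\mathbb E\exp\big(\lambda X_k-\tfrac{\lambda^2}2(X_k^2+\mathbb EX_k^2)\big)\le1\qquad(\lambda\in\mathbb R).$$
By independence, $\mathbb E\,e^{\lambda X-\lambda^2S/2}\le1$. Let $S_0=\mathbb ES$. Averaging over $\lambda\sim\mathcal N(0,1/S_0)$ yields
$$\mathbb E\Big[(1+S/S_0)^{-1/2}\exp\frac{X^2}{2(S+S_0)}\Big]\le1 .$$
By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb E\exp\frac{X^2}{4(S+S_0)}\le\big(\mathbb E\sqrt{1+S/S_0}\big)^{1/2}\le2^{1/4}.$$
Finally, $\mathbb EA=1+D\le2A$, so $S+S_0\le78BA$. Since $\tau\le\frac12+X^2/(2A)$, we get $\mathbb Ee^{\tau/(156B)}\le2^{1/4}e^{1/312}\le2$. ∎

*Proof of Lemma 1.* Fix $c$. Each coordinate contributes at most $B^2/4$ to $\sigma_c^2$. Split the coordinates greedily into two sets $I_1,I_2$ whose contributions differ by at most $B^2/4$.

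If $\sigma_c\ge B$, the part of $\ell_c$ on each set has standard deviation at least $\sigma_c/2\ge(B+\sigma_c)/4$. Applying (F1) to the set that is not conditioned on gives
$$Q_c\big[\,|\ell_c|\le u\ \big|\ s_{I_j}\big]\le\frac{12u}{B+\sigma_c}\qquad(u\ge B,\ j=1,2).\tag{2}$$
If $\sigma_c<B$, then (2) is trivial.

For each pair $c'$ and $j\in\{1,2\}$, apply Lemma 3 with $P$ and $Q$ the marginals of $Q_c$ and $Q_{c'}$ on $I_j$. Call the result $\tau_{c,c',j}$, and set
$$\tau_c=1+\log(Z/Z_c)+\sum_{c',j}\tau_{c,c',j}.$$
This has degree $O(J)$ and is at least $1$. For every $c'$, it is also at least $\log(Z_{c'}/Z_c)+\log(Q_{c'}/Q_c)=h_{c'}-h_c$.

The sum has $2J$ terms, and $2J\kappa=1/(156B)$. By convexity of the exponential and $Z_c(eZ/Z_c)^\kappa\le2Z$,
$$e^{h_c+\kappa\tau_c}\le2Z\,Q_c\cdot\frac1{2J}\sum_{c',j}e^{\tau_{c,c',j}/(156B)} .$$
Each term depends only on $s_{I_j}$. By (2) and Lemma 3, the sum over $\{|\ell_c|\le u\}$ is at most $48uZ/(B+\sigma_c)$. Lemma 2 completes the proof. ∎

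### A.5 Proof of Theorem 2

We first construct rational weights that select a near-maximizer.

**Lemma 4.** *Let $f_1,\dots,f_m$ be affine, and let $\tau_1,\dots,\tau_m$ be positive rational functions of degree at most $D$. Let $\zeta=2^{-l}$ for an integer $l\ge1$. There are positive rational functions $\omega_i$ of degree $\mathrm{poly}(m,D,l)$, summing to $1$, with the following property. At any point where $f_{i^*}=\max_if_i$ and $\tau_i\ge f_{i^*}-f_i$ for all $i$,*
$$\sum_i\omega_i\,(f_{i^*}-f_i)\le m^2\zeta\,\tau_{i^*}.$$

*Proof.* We use a variant of Newman's (1964) product:
$$p(x)=\prod_{j=0}^l(x+2^{-j})^{2l},\qquad R(x)=\frac{p(x)+\zeta p(-x)/2}{p(-x)+\zeta p(x)/2}.$$
The numerator and denominator of $R$ are positive on $\mathbb R$, and $R(-x)=1/R(x)$. For $x\ge0$ we have $p(-x)\le p(x)$, so $R(x)\ge1$.

For $x\in[\zeta,1]$, some $2^{-j}$ is within a factor $2$ of $x$. Then $p(-x)/p(x)\le9^{-l}\le\zeta/2$, so $R(x)\ge1/\zeta$. It follows that $x/R(x)\le\zeta$ on all of $[0,1]$.

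Let $\omega_i$ be proportional to
$$\tilde\omega_i=\Big[\tau_i\sum_jR\big((f_j-f_i)/\tau_i\big)\Big]^{-1}.$$
For $i=i^*$, every argument of $R$ is nonpositive, so $\tilde\omega_{i^*}\ge1/(m\tau_{i^*})$. For any $i$, put $x=(f_{i^*}-f_i)/\tau_i\in[0,1]$. Keeping only the term $j=i^*$ gives $\tilde\omega_i(f_{i^*}-f_i)\le x/R(x)\le\zeta$. Sum over $i$ and normalize. ∎

We now prove the theorem. With one regime the Bayes classifier is linear, and $N$ increases with $K$, so we may assume exactly $K$ regimes. Set
$$\eta'=\frac\eta{16},\qquad\gamma=\frac{\eta'\theta_0}K,\qquad M=\frac3{\gamma\theta_0}=\frac{432KB^2}\eta .$$
Choose $\zeta=2^{-l}$ and an even integer $r$, with $l,r=O(N)$, such that
$$\zeta\le\frac\kappa{10J^2M},\qquad\zeta\le\frac1{4K^2(M+2)^2},\qquad4eK2^{-r}\le\eta'.\tag{3}$$
Write
$$L^*=\max_iL_i,\qquad\Lambda=\max_aL_a-\max_bL_b,\qquad\rho=\frac{\mu_1-\mu_0}{\mu_1+\mu_0}.$$
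The Bayes classifier follows the sign of $\rho$. This equals the sign of $\Lambda$ whenever $|\Lambda|>\log K$.

**Step 1: A score for large margins.** Apply Lemma 4 to the $h_c$ and the $\tau_c$ of Lemma 1, obtaining weights $\omega_c$. Put
$$g_c=G-h_c,\qquad\xi=\sum_c\omega_cg_c,\qquad\hat\ell=\sum_c\omega_c\ell_c,\qquad\hat G=\sum_c\omega_ch_c=G-\xi .$$
The functions $\hat\ell$ and $\hat G$ are rational. If $c^*$ attains $G$, then
$$0\le\xi\le J^2\zeta\,\tau_{c^*}.\tag{4}$$

Every $h_c$ is at most $L^*$. Considering the pair formed by the best component of each label, and using Lemma 2, we get
$$L^*-|\Lambda|+\theta_0|\Lambda|\le G\le L^*.\tag{5}$$

Suppose $\Lambda\ge0$. Then every $L_b$ is at most $L^*-\Lambda$. So for each $c=(a,b)$,
$$\theta_c\ell_c=h_c-L_b\ge\theta_0\Lambda-g_c,\qquad\text{hence}\qquad\ell_c\ge\theta_0\Lambda-g_c/\theta_0 .$$
Averaging over $c$, and arguing symmetrically for $\Lambda<0$, gives
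$$\operatorname{sgn}(\Lambda)\,\hat\ell\ge\theta_0|\Lambda|-\xi/\theta_0.\tag{6}$$
In addition, $\theta_0|\ell_c|\le\max(L_a,L_b)-h_c\le|\Lambda|+g_c$ by (5). Therefore
$$|\hat\ell|\le(|\Lambda|+\xi)/\theta_0,\qquad|\ell_{c^*}|\le|\Lambda|/\theta_0.\tag{7}$$

**Step 2: A score for bounded margins.** Let $U$ be the set where $\xi\le1$ and $|\Lambda|<M$. We construct a rational $\Phi$ with $|\Phi|\le1$ everywhere and $|\Phi-\rho|\le\eta'$ on $U$.

Apply Lemma 4 to the $2K$ functions $L_i$, with
$$\tau_i'=M+2+(L_i-\hat G)^2 .$$
Call the weights $\omega_i'$, and put $\hat L=\sum_i\omega_i'L_i$. On $U$, (5) gives $0\le L^*-\hat G\le M+1$. Hence $\tau_i'\ge L^*-L_i$ for all $i$, and $\tau_i'\le(M+2)^2$ at a maximizer. By Lemma 4 and (3), $L^*-1\le\hat L\le L^*$ on $U$.

Let $T_r(x)=\sum_{j\le r}x^j/j!$, which is positive on $\mathbb R$ because $r$ is even. We use the inequality of Cody et al. (1969):
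$$0\le1/T_r(x)-e^{-x}\le2^{-r}\qquad(x\ge0).$$
It holds because, for $j>r$, the coefficient of $x^j/j!$ in $e^xT_r(x)$ is $\sum_{i\le r}\binom ji\ge2^r$. Define
$$x_i=\hat L+1-L_i,\qquad\beta_i=\frac1{T_r(x_i)},\qquad\Phi=\frac{\sum_a\beta_a-\sum_b\beta_b}{\sum_i\beta_i}.$$
Then $|\Phi|\le1$ everywhere. Replacing each $\beta_i$ by $e^{-x_i}$ turns $\Phi$ into $\rho$. On $U$, all $x_i$ are nonnegative and the smallest is at most $1$. So $|\Phi-\rho|\le4eK2^{-r}\le\eta'$ on $U$.

**Final step: The error of $F=\Phi+\gamma\hat\ell$.** The function $F$ is rational of degree $\mathrm{poly}(K,l,r)=N^{O(1)}$. We bound its excess error on three regions that partition the cube.

*Region 1: $|\Lambda|\ge M\max(1,\xi)$.* Since $M\theta_0^2\ge2$, (6) gives
$$\operatorname{sgn}(\Lambda)\,\gamma\hat\ell\ge\gamma\theta_0|\Lambda|/2\ge3/2 .$$
Thus $F$ has the sign of $\Lambda$. This is the Bayes sign because $M>\log K$, so there is no excess error.

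*Region 2: the set $U$.* If $|\Lambda|\le\log K$, then (7) gives $|\gamma\hat\ell|\le\eta'$. Otherwise $\rho$ and $\Lambda$ have the same sign, and (6) gives $\operatorname{sgn}(\rho)\gamma\hat\ell\ge-\eta'$. In both cases $\operatorname{sgn}(\rho)F\ge|\rho|-2\eta'$. So $F$ can predict the less likely label only if $|\rho|\le2\eta'$, and then
$$|\mu_1-\mu_0|=\frac{2|\rho|}{1-|\rho|}\min(\mu_0,\mu_1)\le\frac\eta2\min(\mu_0,\mu_1).$$
The excess error on $U$ is at most $\eta\mathcal E^*/2$.

*Region 3: $\xi>1$ and $|\Lambda|<M\xi$.* Group the points by $c=c^*$ and $j=\lfloor\xi\rfloor\ge1$. Within a group, (5), (7), (4) and (3) give
$$|\mu_1-\mu_0|\le Ke^{L^*}\le Ke^{h_c+2Mj},\qquad|\ell_c|\le6BMj,\qquad\kappa\tau_c\ge10Mj .$$
By Lemma 1, the excess error on this region is at most
$$\sum_{j\ge1}K^3e^{-8Mj}\cdot2304\,BMj\,e^{32B}\,\mathcal E^* .$$
Each of $K^3$, $2304B$, $Mj$ and $e^{32B}$ is at most $e^{Mj}$. The sum is therefore at most $\sum_je^{-4Mj}\mathcal E^*\le\mathcal E^*/M\le\eta\mathcal E^*/2$.

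Adding the three regions shows that $F$ has error at most $(1+\eta)\mathcal E^*$. ∎

### A.6 Proof of Theorem 3

We specify each component by an unnormalized weight, the exponential of an affine function. Dividing all four weights by their total mass gives an instance.

**Part 1.** We first construct affine functions $u_1,u_2,v_1,v_2$ on $\mathrm{poly}(d)$ bits, with odd integer values and coefficients at most $2^{\mathrm{poly}(d)}$ in absolute value, such that:

- **(a)** the sets $\mathcal U=\{\max_iu_i>0\}$ and $\mathcal V=\{\max_iv_i>0\}$ are disjoint;
- **(b)** no polynomial of degree at most $d$ is positive on $\mathcal U$ and nonpositive on $\mathcal V$.

*Step 1: A hard promise problem.* By (F3), some function $f=\mathbb 1\{\phi_1>0\text{ or }\phi_2>0\}$ on $O(d)$ bits has threshold degree above $2d$. The affine functions $\phi_i$ can be taken to have odd values and integer coefficients of size $2^{O(d\log d)}$ (Muroga, 1971).

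By the separating hyperplane theorem, there are laws $\nu_0$ on $f^{-1}(0)$ and $\nu_1$ on $f^{-1}(1)$ with equal moments up to degree $2d$. The laws $\nu_1\times\nu_0$ and $\nu_0\times\nu_1$ on pairs $(x,x')$ then also have equal moments up to degree $2d$.

*Step 2: Enforcing the promise by one equation.* Take a NAND circuit of size $\mathrm{poly}(d)$ that accepts exactly when $f(x)\ne f(x')$. We hide its wires by additive secret sharing, as in Ishai et al. (2003).

For an input wire $g$, let $t_g$ be the input bit. For a gate $g$, let $t_g$ be the sum of $2d+1$ new *share bits*. Require $t_g+t_{g'}t_{g''}$ to be odd for each gate $g$ with inputs $g',g''$, and require $t_g$ to be odd for the output gate. These conditions say that the parities of the $t_g$ form an accepting computation.

Each condition states that a polynomial $q$ of degree at most $2$, with values in $[0,H]$ for $H=(2d+2)^2$, is odd. Write it as $q=1+2|w|$, where $w$ is a new block of $H$ *counter bits* and $|w|$ is its Hamming weight. For each product $\alpha\beta$ of two bits that occurs, add bits $\chi,\chi'$ and the equation $\alpha+\beta=2\chi+\chi'$, and replace $\alpha\beta$ by $\chi$.

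We now have $\mathrm{poly}(d)$ affine integer equations $E_j=0$, with $|E_j|\le3H$ on the cube. They all hold exactly when $E=\sum_j(3H+1)^jE_j$ vanishes. Choose an even integer $W>\max_{i,x}|\phi_i(x)|$ of size $2^{\mathrm{poly}(d)}$, and set
$$u_i=\phi_i(x)+WE,\qquad v_i=\phi_i(x')-WE .$$
If $E>0$, both $v_i$ are negative. If $E<0$, both $u_i$ are negative. If $E=0$, then $f(x)\ne f(x')$. This proves (a).

*Step 3: The added bits do not help.* Given $(x,x')$ with $f(x)\ne f(x')$, draw a solution of $E=0$ as follows. Choose each block of shares independently and uniformly with the required parity. Set the bits $\chi,\chi'$ accordingly. Then choose each counter independently and uniformly with the required weight.

Let $F$ have degree at most $d$. On these solutions, each $\chi$, each $\chi'$ and each counter weight is a polynomial of degree at most $2$ in $x,x'$ and the shares. By (F5), averaging $F$ over the counters leaves a polynomial of degree at most $2d$ in those variables.

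Any $2d$ shares are independent and uniform, whatever $(x,x')$ is. So the full average of $F$ agrees with a polynomial of degree at most $2d$ in $(x,x')$. If $F$ violated (b), this polynomial would have positive mean under $\nu_1\times\nu_0$ and nonpositive mean under $\nu_0\times\nu_1$, contradicting Step 1.

*Step 4: The instance.* Give label $1$ the weights $e^{Tu_1},e^{Tu_2}$ and label $0$ the weights $e^{Tv_1},e^{Tv_2}$. By (a), at every point one label has total weight at most $2e^{-T}$. By (b), every polynomial of degree at most $d$ predicts, at some point, against a label of weight at least $e^T$.

To make the priors uniform, add four bits $r_1,\dots,r_4$, and multiply the weight of component $i$ by $\lambda_i^{r_i}\prod_{j\ne i}\varepsilon^{r_j}$. Here $1+\lambda_i=2\max_jY_j/Y_i$, where $Y_i$ is the previous total mass of component $i$. All total masses are now equal.

At $r=0$ the weights are unchanged. At any point with $r\ne0$, both components of some label receive a factor $\varepsilon$. Choose $\varepsilon<1$ small enough to bring their weights below $e^{-T}$. Both properties above then persist, so
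$$\mathcal E_d/\mathcal E^*\ge e^{2T}/2^{n+1}.$$
This exceeds $\Gamma$ for $T=n+\log\Gamma$. All logits, including those involving $\lambda_i$ and $\varepsilon$, can be bounded by $2^{\mathrm{poly}(d)}T$ in absolute value. This gives the bound on $\delta$.

**Part 2.** Put $m=(d+1)^2$. Let $W$ be a positive integer of size $2^{\mathrm{poly}(d)}$, fixed below.

*Step 1: Simulating an integer variable.* Apply (F4) with $k=\mathrm{poly}(d)$ such that $k\ge d$ and $2^k\ge W4^m$. Add a block $t$ of $m'$ counter bits, and put $v=\langle w,x\rangle-2^{k+1}|t|$.

For $0\le i<2^{k+1}$, draw $x\sim\nu_i$, and draw $t$ uniformly with weight $(\langle w,x\rangle-i)/2^{k+1}\in\{0,\dots,m'\}$. Then $v=i$. By (F5) and (F4), the mean of any polynomial of degree at most $d$ is a polynomial of degree at most $d$ in $i$.

*Step 2: The instance.* Add $m$ further bits, and let $j$ denote their Hamming weight. Let $P$ give these bits rate $1/3$ and all other bits rate $1/2$. With $\varepsilon=1/(100\max v^2)$, use the weights
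$$\text{label }1:\ \ Pe^{\varepsilon v},\ \ P\,4^j2^{-m};\qquad\qquad\text{label }0:\ \ P,\ \ P\,4^j(2^{-m}+\varepsilon W).$$
The weight $P4^j2^{-m}$ is the product law that changes the rate $1/3$ to $2/3$. Since $|\varepsilon v|$ and $\varepsilon W2^m$ are at most $1/100$, the instance is $1/6$-bounded. Moreover,
$$\mu_1-\mu_0\propto P\,(e^{\varepsilon v}-1-\varepsilon W4^j),\qquad|e^{\varepsilon v}-1-\varepsilon v|\le\varepsilon/100 .$$
At any point with $v=W4^j\pm1$, the difference $\mu_1-\mu_0$ thus has sign $\pm$ and magnitude at least $\varepsilon3^{-n}/10\ge2^{-\mathrm{poly}(d)}$. It suffices to show that every $F$ of degree at most $d$ predicts the less likely label at one such point.

*Step 3: No polynomial tracks the curve.* Suppose not. Average $F$ as in Step 1, with the last $m$ bits uniform of weight $j$, and express the result in terms of $j$ and $v/W$. This gives a nonzero polynomial $p$, of degree at most $d$ in each variable, with
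$$p(j,4^j+1/W)>0\ge p(j,4^j-1/W)\qquad(j=1,\dots,m).$$
Scale $p$ so that its largest coefficient has absolute value $1$. The mean value theorem gives $|p(j,4^j)|\le2^{\mathrm{poly}(d)}/W$, where the exponent does not depend on $W$.

The $m$ sequences $j\mapsto j^\alpha4^{\beta j}$, for $0\le\alpha,\beta\le d$, form a basis of solutions of the linear recurrence with characteristic polynomial $\prod_{\beta=0}^d(X-4^\beta)^{d+1}$. This recurrence has order $m$, so no nonzero solution vanishes at $j=1,\dots,m$. The matrix that maps the coefficients of $p$ to the values $p(j,4^j)$ is therefore invertible.

Its entries are integers at most $2^{\mathrm{poly}(d)}$. By Cramer's rule, the entries of its inverse are also at most $2^{\mathrm{poly}(d)}$ in absolute value. Hence $1\le2^{\mathrm{poly}(d)}/W$, again with an exponent independent of $W$. A sufficiently large $W=2^{\mathrm{poly}(d)}$ gives a contradiction. ∎

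### A.7 Proof of Corollary 1

The upper bound is Theorem 2. Part 2 of Theorem 1 gives $d^*\ge2K-1\ge3$.

Now apply Theorem 3 with $d=d^*$ and $\Gamma=2$. The instance of part 1 cannot be $\delta$-bounded for the given $\delta$, so $\log\log(1/\delta)\le(d^*)^C$. The instance of part 2 is $\delta$-bounded, so $\log(1/\eta)\le(d^*)^C$. Therefore $N\le d^*+2(d^*)^C$, which gives the lower bound after increasing $C$. ∎
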